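# Convex contours and Gaussian limits for depth functions, with an application to multivariate location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tukey depth has convex contours, but its empirical version need not be asymptotically normal; for the simplicial depth the situation is reversed. We show that, in dimension two or more, this conflict is general. If a depth function has convex contours and separates, by a fixed margin, centres of symmetry from points far outside the support, then no estimator of it is $n^{1/2}$-asymptotically normal uniformly in the point and the distribution. No invariance or continuity is assumed. A uniform normal approximation becomes possible exactly when the permitted departure from convexity is of larger order than $n^{-1/2}$. We also construct an affine invariant depth with convex contours, uniformly as close to the Tukey depth as desired, whose empirical process has a Gaussian limit on the whole space for every distribution giving no mass to hyperplanes. Central limit theorems follow for its smoothly trimmed means and, under a density condition, for its deepest point.

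*Keywords:* convex contours; depth function; empirical process; Ramsey's theorem; Tukey depth; uniform asymptotic normality

## 1. Introduction

Write $\mathcal H$ for the closed half-spaces of $\mathbb R^d$. The depth of Tukey (1975) assigns to a point $x$ and a distribution $F$ the number
$$T(x,F):=\inf\{FH: x\in H\in\mathcal H\}.$$
It has *convex contours*, in the sense that every region $\{x:T(x,F)\ge\alpha\}$ is convex. The simplicial depth of Liu (1990) is the probability that $x$ lies in the simplex spanned by $d+1$ independent observations. Its contours need not be convex (Zuo and Serfling 2000).

In large samples the advantage passes to the simplicial depth. Let $\hat F_n$ be the empirical distribution. Under regularity conditions, Massé (2004) showed that $n^{1/2}[T(x,\hat F_n)-T(x,F)]$ converges to the infimum of a Brownian bridge over the half-spaces that attain the depth of $x$. At *rough* points, where there are several such half-spaces, the limit can be non-Gaussian, and the process indexed by $x$ can fail to converge. For this reason, his central limit theorem for a trimmed mean restricts both the distribution and the weight function. His Remark 2.2 contrasts this with the simplicial depth process, which has a Gaussian limit for every $F$ (Dümbgen 1992; Arcones and Giné 1993).

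Later work has mostly treated particular depths. Arcones *et al.* (2006) study the weak convergence of further depth processes, and Gijbels and Nagy (2016) the smoothness of Tukey contours. Nagy (2017) shows that the spatial depth need not decrease along rays. Molchanov and Nagy (2026) obtain limits of the same extremal type as Massé's for a depth built from translates of a convex body. On the axiomatic side, Schnider (2021) proves that large classes of combinatorial depths are within a constant factor of the Tukey depth. These results leave a basic question open: can some other depth combine convex contours with the limit theory of the simplicial depth?

For $d\ge2$ we give an answer in three parts.

1. The normal approximation for the simplicial depth holds uniformly in $x$ and $F$. This is impossible for every depth with convex contours that separates centres of symmetry from remote points by a fixed margin, whatever estimator is used. Such a depth is either unstable under arbitrarily small contamination or has corners like those of the Tukey depth at its rough points.
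2. If the depth may vary with $n$, uniform asymptotic normality can be attained exactly when convexity may be violated by an amount of larger order than the sampling error $n^{-1/2}$.
3. Without uniformity the two properties are compatible. An explicit modification of the Tukey depth keeps affine invariance and convex contours, and has a Gaussian limit process for every $F$ that gives no mass to hyperplanes.

Several ingredients are borrowed. That a corner in a functional obstructs regular estimation is known from van der Vaart (1991) and Hirano and Porter (2012); the new point is that convex contours force corners. Ramsey's theorem is used to make an arbitrary procedure homogeneous, as in Alon *et al.* (2019). Convexity on widely separated scales has been exploited by Bukh *et al.* (2011). The upper bound in part 2 uses subsample averaging (Bühlmann and Yu 2002). The construction in part 3 combines integration over half-spaces, as in the half-space mass of Chen *et al.* (2015), with the shortfall functionals of Föllmer and Schied (2002).

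Section 2 states the main theorems, and Section 3 applies the construction to location estimators. Section 4 gives the elementary properties of the new depth, together with examples. The remaining proofs are in Section 5.

## 2. Limit theorems for depths with convex contours

The negative results use only a small class of distributions. Let $\mathcal P$ consist of the products $F_1\times\dots\times F_d$ in which each $F_j$ has an infinitely differentiable density, symmetric and unimodal about some $\theta_j$, with compact support $[\theta_j-\ell_j,\theta_j+\ell_j]$. By a *depth* we mean any function $D(x,F)$ with values in $[0,1]$, defined at least for $x\in\mathbb R^d$ and $F\in\mathcal P$. Our only standing requirement is the following *centrality condition*.

**(C)** There are constants $0\le a<b\le1$ and $K\ge1$ such that, for every $F\in\mathcal P$, we have $D(\theta,F)\ge b$, and $D(x,F)\le a$ whenever $|x_j-\theta_j|>K\ell_j$ for some $j$.

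The Tukey, simplicial and Mahalanobis depths all satisfy (C); see Example 4.1. The *convexity defect* of $D$ is
$$\delta(D):=\sup\big\{\min[D(y,F),D(z,F)]-D(x,F):\ F\in\mathcal P,\ y,z\in\mathbb R^d,\ x\in[y,z]\big\}.$$
It is zero exactly when $D$ has convex contours on $\mathcal P$. A depth satisfying (C) is called *stable* if there is an $\varepsilon>0$ such that $|D(x,F)-D(x,F')|<(b-a)/2$ for all $x$ and all $F,F'\in\mathcal P$ at total variation distance at most $\varepsilon$.

Fix a probability density $\psi$ that vanishes outside $(-1,1)$ and has a continuously differentiable square root. Let $\xi_1,\xi_2$ be independent with density $\psi$. A family $\{F_t:t\in\mathbb R\}\subset\mathcal P$ is *standard* if
$$F_t=\mathrm E\,\Gamma\big((\xi_1+t,\xi_2-t),\cdot\big)$$
for some Markov kernel $\Gamma$ from $\mathbb R^2$ to $\mathbb R^d$. All standard families are randomizations of one regular location model, so their Fisher information has a common bound.

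At a rough point, a perturbation that moves mass from one minimal half-space to another lowers the Tukey depth to first order, and so does the opposite perturbation. Our first theorem finds this behaviour in general.

**Theorem 2.1.** *Let $d\ge2$, and let $D$ be a stable depth satisfying* (C). *For every $h\in(0,1]$ there exist a point $x$ and a standard family such that*
$$\max\{D(x,F_h),D(x,F_{-h})\}\le D(x,F_0)-\frac{b-a}{30}\,h+\delta(D).$$

Now let $D^{(n)}$ be a sequence of depths. Let $\hat D_n(x)$ be any estimator of $D^{(n)}(x,F)$, possibly randomized, based on $n$ independent observations from $F$. For $\bar\sigma<\infty$, denote by $\rho_n(F,\bar\sigma)$ the supremum over $x$ of the Lévy distance from the law of
$$n^{1/2}[\hat D_n(x)-D^{(n)}(x,F)]$$
to the set $\{N(0,\sigma^2):0\le\sigma\le\bar\sigma\}$. The estimators are *uniformly asymptotically normal* if $\sup_{F\in\mathcal P}\rho_n(F,\bar\sigma)\to0$ for some $\bar\sigma$. Only one-dimensional marginals are involved. The approximating variance may vanish, and may depend on $n$, $x$ and $F$.

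**Theorem 2.2.** *Let $d\ge2$.*

(i) *Suppose that the depths $D^{(n)}$ satisfy* (C) *with common constants and have uniformly asymptotically normal estimators. Then $n^{1/2}\delta(D^{(n)})\to\infty$.*

(ii) *Conversely, let $n^{1/2}\epsilon_n\to\infty$. For large $n$ there are affine invariant depths $D^{(n)}$, satisfying* (C) *with $(a,b,K)=(0,1/4,1)$, such that $|D^{(n)}-T|\le\epsilon_n/2$ and $\delta(D^{(n)})\le\epsilon_n$, and which have uniformly asymptotically normal estimators. Here the uniformity extends to all distributions on $\mathbb R^d$.*

For a single depth this has two consequences.

**Corollary 2.3.** *If $d\ge2$, a depth that satisfies* (C) *and has convex contours has no uniformly asymptotically normal estimators. For estimators with values in $[0,1]$, there is not even an unbounded function $\sigma(x,F)$ such that $N(0,\sigma^2(x,F))$ approximates the law of $n^{1/2}[\hat D_n(x)-D(x,F)]$ in Lévy distance, uniformly over $x\in\mathbb R^d$ and $F\in\mathcal P$.*

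**Corollary 2.4.** *Let $d\ge2$ and $D(x,F)=\int k(x;y_1,\dots,y_m)\,\mathrm dF^m$, where $k$ is measurable with values in $[0,1]$. If $D$ satisfies* (C), *then some $F\in\mathcal P$ has a non-convex depth region.*

The distributions responsible for Theorem 2.2(i) vary with $n$. Under further natural assumptions the obstruction also appears at a fixed distribution, as arbitrarily slow convergence. Let $\mathcal A$ be the complete metric space of absolutely continuous distributions under total variation.

**Theorem 2.5.** *Let $d\ge2$, and let $D$ be a depth defined on $\mathcal A$. Suppose that $D$ has convex contours, is continuous in $F$ for each $x$, and vanishes outside the closed convex hull of the support. Suppose also that*
$$\inf\{D(x,F):T(x,F)\ge t\}>0,\qquad 0<t\le1/2.$$
*Then, for any estimators and any positive sequence $r_n\to0$, the set of $F$ such that $\rho_n(F,\bar\sigma)=O(r_n)$ for some $\bar\sigma$ is meagre in $\mathcal A$.*

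We turn to the positive result. The idea is to replace the infimum defining $T$ by a soft minimum over *all* half-spaces that contain $x$.

Fix an integer $J\ge20$, and put $\eta:=1/J$ and $\tau:=3^{-d-2}\eta^2$. Choose smooth functions $\chi_0,\dots,\chi_{J-2}:\mathbb R\to[0,1]$ as follows:

- $\chi_0$ is symmetric about $1/2$, equals $1$ on $[\eta,1-\eta]$ and vanishes outside $(\eta/2,1-\eta/2)$;
- for $j\ge1$, $\chi_j$ is positive exactly on $(j\eta,(j+1)\eta)$.

Call $F$ *$\eta$-diffuse* if $\sup_{H\in\mathcal H}F(\partial H)<\eta$. For such $F$ and $u\in\mathbb R^d$, write
$$p(u,s):=F\{y:u'y\ge s\},\qquad R_j(u):=\int_{-\infty}^\infty\chi_j(p(u,s))\,\mathrm ds.$$
The $R_j$ are smoothed interquantile ranges of the projection on $u$. With $\mathrm du$ denoting surface measure on the unit sphere $U$, set
$$w(u):=\frac{\sum_{j=1}^{J-2}R_j(u)^{-d-1}}{\int_UR_0(v)^{-d}\,\mathrm dv},\qquad V(x,\alpha):=\int_Uw(u)\int_{-\infty}^{u'x}(\alpha-p(u,s))_+^2\,\mathrm ds\,\mathrm du. \tag{1}$$
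The *soft Tukey depth* $T_\eta(x,F)$ is the solution $\alpha\in(0,1)$ of
$$V(x,\alpha)=\tau, \tag{2}$$
which exists and is unique by Proposition 4.2. If $F$ is not $\eta$-diffuse, we put $T_\eta(x,F):=T(x,F)$.

Let $\nu_n:=n^{1/2}(\hat F_n-F)$ and $L_n(x):=n^{1/2}[T_\eta(x,\hat F_n)-T_\eta(x,F)]$. Weak convergence, written $\rightsquigarrow$, and convergence in probability are taken in the outer sense of van der Vaart and Wellner (1996).

**Theorem 2.6.** (i) *The depth $T_\eta$ is affine invariant, has convex contours, vanishes at infinity and is maximal at the centre of any centrosymmetric distribution. For all $x$ and $F$,*
$$T(x,F)\le T_\eta(x,F)\le T(x,F)+8\eta.$$

(ii) *Let $F$ be $\eta$-diffuse, as is the case when it gives no mass to hyperplanes. Then there is a bounded measurable function $\varphi$ such that*
$$\sup_{x\in\mathbb R^d}\Big|L_n(x)-\int\varphi(x,y)\,\nu_n(\mathrm dy)\Big|=o_P(1).$$
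*Moreover, $L_n$ converges weakly in $\ell^\infty(\mathbb R^d)$ to a tight centred Gaussian process with continuous paths.*

*Remark 2.1.* Since $T_\eta$ satisfies (C) with $(a,b,K)=(8\eta,1/2,1)$, its convergence cannot be uniform in $F$. Thus the Tukey depth is a uniform limit of depths with convex contours and Gaussian limit processes. By Theorem 2.2(ii), it is also a uniform limit of depths with uniform normal approximations. Corollary 2.3 shows that the two kinds of approximation cannot be merged.

*Remark 2.2.* The members of $\mathcal P$ used in the proofs mix very different scales. The negative results therefore concern distribution-free guarantees, and do not exclude uniform approximations on narrower models. The constants in (1) and (2) were chosen for ease of proof, and we make no claim about computation.

## 3. Asymptotic normality of a trimmed mean and a median

Let $W:[0,1]\to\mathbb R$ be continuously differentiable and zero on $[0,\alpha_0]$ for some $\alpha_0>0$. Put
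$$c(F):=\int W(T_\eta(x,F))\,F(\mathrm dx),\qquad L(F):=c(F)^{-1}\int xW(T_\eta(x,F))\,F(\mathrm dx).$$
This is the trimmed mean of Massé (2004), with $T_\eta$ in place of $T$. No condition on minimal half-spaces is now needed, and $W$ need not be constant at large depths.

**Theorem 3.1.** *If $F$ is $\eta$-diffuse and $c(F)\ne0$, then $n^{1/2}[L(\hat F_n)-L(F)]\rightsquigarrow N(0,\Sigma)$. Here $\Sigma$ is the covariance matrix, for $X\sim F$, of*
$$c(F)^{-1}\Big[(X-L(F))W(T_\eta(X,F))+\int(x-L(F))W'(T_\eta(x,F))\varphi(x,X)\,F(\mathrm dx)\Big].$$

The limit law of the Tukey median is defined through a max–min problem, even under symmetry (Bai and He 1999). A maximizer of $T_\eta(\cdot,\hat F_n)$ has empirical Tukey depth within $8\eta$ of the largest possible value, and it has a normal limit without any symmetry.

**Theorem 3.2.** *Suppose that the projections $u'X$, $u\in U$, have densities $f_u(s)$ that are positive and jointly continuous in $(u,s)$. Then $T_\eta(\cdot,F)$ has a unique maximizer $\mu$. For any maximizers $\mu_n$ of $T_\eta(\cdot,\hat F_n)$, the sequence $n^{1/2}(\mu_n-\mu)$ has a centred normal limit.*

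## 4. Basic properties of the soft depth, and examples

Throughout this section $F$ is $\eta$-diffuse. We use the following observation twice. Given $u\ne0$ and $0<t_1<t_2<1$, let $s_1:=\sup\{s:p(u,s)>t_2\}$ and $s_2:=\inf\{s:p(u,s)<t_1\}$. Since $p(u,\cdot)$ is non-increasing and left-continuous,
$$t_1\le p(u,s)\le t_2\quad\text{on }(s_1,s_2),\qquad F\{y:s_1\le u'y\le s_2\}\ge t_2-t_1. \tag{3}$$

**Lemma 4.1.** *The functions $R_j$ and $w$ are bounded away from zero and infinity on $U$.*

*Proof.* Tightness of $F$ bounds the $R_j$ from above. Choose $\eta'$ with $\sup_HF(\partial H)<\eta'<\eta$. There is a $\beta>0$ such that every slab of width at most $\beta$ has probability at most $\eta'$. Otherwise, by tightness, a sequence of slabs with probabilities above $\eta'$ would converge to a hyperplane, which by Fatou's lemma would have probability at least $\eta'$.

For $j\ge1$, apply (3) to an interval $[t_1,t_2]\subset(j\eta,(j+1)\eta)$ of length greater than $\eta'$. This gives $R_j\ge\beta\min_{[t_1,t_2]}\chi_j>0$ on $U$. Finally, $R_0\ge R_1$. □

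**Proposition 4.2 (Approximation property).** *Equation* (2) *has a unique solution in $(0,1)$, and $T(x,F)<T_\eta(x,F)\le T(x,F)+8\eta\le0.925$.*

*Proof.* Translate so that $x=0$, and write $T=T(0,F)$. Two opposite half-spaces show that $T\le(1+\eta)/2$, which gives the last inequality. On $[0,1)$, the function $V(0,\cdot)$ is finite, continuous and convex. It vanishes on $[0,T]$ and is strictly increasing where it is positive. It is therefore enough to show that $V(0,\alpha)\ge\tau$ for $\alpha:=T+8\eta$.

Choose $u_0\ne0$ with $p(u_0,0)\le T+\eta$. There is a smallest $\beta>0$ such that $F\{-\beta\le u_0'y<0\}\ge4\eta$. Rescale $u_0$ so that $\beta=2$. Then
$$F\{-2\le u_0'y<0\}\ge4\eta,\qquad F\{u_0'y>-2\}\le T+5\eta. \tag{4}$$

The set $B:=\{v:R_0(v)\le1\}$ is symmetric and has volume $d^{-1}\int_UR_0^{-d}$. For $v\in B\setminus\{0\}$, apply (3) with $t_1=\eta$ and $t_2=1-\eta$, and let $m(v)$ be the midpoint of $[s_1,s_2]$. Since $s_2-s_1\le R_0(v)\le1$,
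$$F\{|v'y-m(v)|\le1/2\}\ge1-2\eta. \tag{5}$$
The function $m$ is odd, so $B^-:=\{v\in B\setminus\{0\}:m(v)\le0\}$ has at least half the volume of $B$.

Let $u=u_0+v$ with $v\in B^-$. Take $s\in[m(v)-1,m(v)]$, so that $s\le0$. On the event in (5), the inequality $u'y\ge s$ implies $u_0'y\ge-3/2$. Hence $p(u,s)\le T+7\eta$ by (4), and
$$f(u):=\int_{-\infty}^0(\alpha-p(u,s))_+^2\,\mathrm ds\ge\eta^2.$$

By (4) and (5), $u'y$ lies in $[m(v)-5/2,m(v)+1/2]$ with probability at least $2\eta$. Every closed subinterval of $[0,1]$ of length $2\eta$ contains $[j\eta,(j+1)\eta]$ for some $1\le j\le J-2$. Thus, for some such $j$, the function $\chi_j(p(u,\cdot))$ vanishes outside an interval of length $3$, and $R_j(u)\le3$.

The functions $f$ and $R_j$ are positively homogeneous of degree one. Polar coordinates now give
$$\frac{3^{d+1}}{d+1}\int_Uf\sum_{j\ge1}R_j^{-d-1}=\sum_{j\ge1}\int_{\{R_j\le3\}}f\ \ge\ \eta^2\,\mathrm{vol}(B^-)\ \ge\ \frac{\eta^2}{2d}\int_UR_0^{-d}.$$
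Hence $V(0,\alpha)\ge3^{-d-1}\eta^2/2>\tau$. □

**Proposition 4.3 (Invariance and convexity).** *The function $T_\eta$ is affine invariant. As a function of $x$ it is continuous, and the regions $\{T_\eta\ge\alpha\}$, $\alpha>0$, are compact and convex.*

*Proof.* Under a non-singular map $y\mapsto Ay+y_0$, the functions $R_j$ and the inner integral in (1) are evaluated at $A'u$ instead of $u$. Now $V$ is a ratio of two integrals over $U$ of non-negative functions that are homogeneous of degree $-d$. For such a function $g$ we have $\int_Ug=d\,\mathrm{vol}\{g\ge1\}$. Both integrals are therefore multiplied by $|\det A|^{-1}$, and $V$ is unchanged.

The integrand $(\alpha-p(u,s))_+^2$ is non-decreasing in $s$, so $V(\cdot,\alpha)$ is convex and hence continuous. For $0<\alpha<1$,
$$\{T_\eta\ge\alpha\}=\{V(\cdot,\alpha)\le\tau\},\qquad\{T_\eta\le\alpha\}=\{V(\cdot,\alpha)\ge\tau\}.$$
This proves convexity and continuity. Finally, choose $s_0$ such that $p(u,s)\le\alpha/2$ for $u\in U$ and $s\ge s_0$. Then $V(x,\alpha)$ is at least a positive multiple of $\int_U(u'x-s_0)_+\,\mathrm du$, which tends to infinity with $|x|$. □

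These propositions, with the familiar properties of $T$ when $F$ is not $\eta$-diffuse, prove Theorem 2.6(i). Maximality at a centre of symmetry follows from affine invariance and convexity.

*Example 4.1.* The Tukey depth satisfies (C) with $(a,b,K)=(0,1/2,1)$. It is 1-Lipschitz in total variation, so it is stable.

The Mahalanobis depth $[1+(x-\mu_F)'\Sigma_F^{-1}(x-\mu_F)]^{-1}$ satisfies (C) with $(1/2,1,1)$, has convex contours, and is a smooth function of the moments. It escapes Theorem 2.1 by being unstable. Indeed, mixing each marginal with a small amount of a very dispersed symmetric law brings the depth of any given point close to $1$.

The simplicial depth satisfies (C) with $(0,2^{-d},1)$. By Corollary 2.4, its lack of convexity cannot be cured by any other bounded kernel for which (C) holds.

*Example 4.2.* Let $F_1$ be the first marginal distribution function, and put $D(x,F):=2F_1(x_1)[1-F_1(x_1)]$. On $\mathcal P$ this depth has convex contours and is the mean of a bounded kernel of order two. For $d=1$ it satisfies (C), so the restriction $d\ge2$ is necessary. For $d\ge2$ it shows that the second half of (C) cannot be dropped.

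## 5. Proofs

### 5.1. Tools

**Proposition 5.1 (Ramsey 1930).** *If the $k$-element subsets of an infinite set are coloured with finitely many colours, then there is an infinite subset all of whose $k$-element subsets have the same colour.*

The next statement combines local asymptotic normality, Prohorov's theorem and Le Cam's third lemma.

**Proposition 5.2 (van der Vaart 1998, Lemma 7.6, Theorems 7.2 and 6.6).** *Let $P_{n,t}$ be the law of $n$ independent copies of $(\xi_1+tn^{-1/2},\xi_2-tn^{-1/2})$. Let $Z_n$ be randomized real statistics that are tight under $P_{n,0}$. Then there are a subsequence, a constant $I>0$ and a random vector $(Z,\Delta)$ such that, for every $t\in\mathbb R$, the law of $Z_n$ under $P_{n,t}$ converges weakly along the subsequence to*
$$B\mapsto\mathrm E\,1_B(Z)\exp(t\Delta-t^2I/2).$$

Write $\|\nu\|_{\mathcal H}:=\sup_{H\in\mathcal H}|\nu H|$. Since $\mathcal H\cup\{\emptyset\}$ is a Vapnik–Chervonenkis class, the following facts hold for every $F$ (van der Vaart and Wellner 1996, Sections 2.5, 2.6 and 2.14). First, $\mathrm E\|\nu_n\|_{\mathcal H}\le C_d$. Second, $\nu_n$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight Brownian bridge $\nu_F$. Third, $\nu_n$ is asymptotically equicontinuous for the $L^2(F)$ seminorm. In particular, for every $\epsilon>0$,
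$$\lim_{\beta\downarrow0}\limsup_nP^*\Big(\sup_{FH\le\beta}|\nu_nH|>\epsilon\Big)=0. \tag{6}$$

### 5.2. Proofs of the results on general depths

The idea behind Theorem 2.1 is as follows. A convex region that reaches far along the first coordinate, and far along the second, contains a point that is far along both. The depth of this point can be lowered by contracting either coordinate. Ramsey's theorem supplies scales on which an arbitrary depth responds to such contractions as an invariant depth would.

*Proof of Theorem 2.1.* Put $N:=\lceil2/h\rceil\le3/h$ and $p_k:=P(\lceil2\xi_1/h\rceil=k)$. Then $p_k=0$ unless $-N<k\le N$. Let $\gamma$ be a smooth symmetric unimodal distribution with support $[-1,1]$, and let $\gamma_r$ be its dilation by $r$. Take $\varepsilon$ from the definition of stability. Choose $\Lambda>\max(8,K)$ so large that translating $\gamma$ by at most $1/\Lambda$ moves it by at most $\varepsilon$ in total variation. Call the numbers $\Lambda,\Lambda^2,\dots$ *scales*.

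*Step 1: two monotone sequences.* To each set of $4N+4$ scales, listed as
$$r_{-N}<\dots<r_{N+1}<s_{-N}<\dots<s_{N+1},$$
attach the distribution
$$F_{r,s}:=\Big(\sum_kp_k\gamma_{r_k}\Big)\times\Big(\sum_kp_k\gamma_{s_k}\Big)\times\gamma^{d-2}\in\mathcal P.$$
For $-N\le k\le N+1$, define
$$A_k(r,s):=\sup_{|x_1|\ge r_k}D(x,F_{r,s}),\qquad B_k(r,s):=\sup_{|x_2|\ge s_k}D(x,F_{r,s}).$$
Since $r_{N+1}>Kr_N$, condition (C) gives $A_{N+1}\le a$. The translate of $F_{r,s}$ by the vector $(r_{-N},0,\dots,0)$ is centred at that vector, and is within $\varepsilon$ of $F_{r,s}$ in total variation. Condition (C) and stability therefore give $A_{-N}>(a+b)/2$. The same bounds hold for $B$.

*Step 2: homogeneous scales.* Let $2\zeta:=(b-a)h(1/26-1/30)$. Colour each set of $4N+4$ scales by the list of integer parts of all $A_k/\zeta$ and $B_k/\zeta$. By Proposition 5.1 there are scales
$$\bar r_{-N-2}<\dots<\bar r_{N+3}<\bar s_{-N-2}<\dots<\bar s_{N+3}$$
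such that each $A_k$ and each $B_k$ varies by less than $\zeta$ over their $(4N+4)$-element subsets.

Let $\kappa(z)$ be $\lceil2z/h\rceil$, truncated to $[-N-2,N+3]$. The kernel
$$\Gamma((z_1,z_2),\cdot):=\gamma_{\bar r_{\kappa(z_1)}}\times\gamma_{\bar s_{\kappa(z_2)}}\times\gamma^{d-2}$$
defines a standard family. A shift of $h$ changes the index by $2$, and no truncation occurs at $t=0,\pm h$. Thus $F_0$, $F_h$ and $F_{-h}$ are the distributions $F_{r,s}$ with $(r_k,s_k)$ equal, respectively, to
$$(\bar r_k,\bar s_k),\qquad(\bar r_{k+2},\bar s_{k-2}),\qquad(\bar r_{k-2},\bar s_{k+2}).$$

*Step 3: a common gap.* From now on $A_k$ and $B_k$ refer to $F_0$. At most $4N$ of these numbers lie in $(a,(a+b)/2)$. This interval therefore contains an interval $(c-g,c)$ free of them, where
$$g:=\frac{b-a}{8N+2}\ge\frac{(b-a)h}{26}.$$
By Step 1 there are $k,l\in\{-N,\dots,N\}$ with
$$A_k\ge c,\qquad B_l\ge c,\qquad A_{k+1}\le c-g,\qquad B_{l+1}\le c-g.$$

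*Step 4: convexity.* Choose points $y,z$ of $F_0$-depth greater than $c-\zeta$ with $|y_1|\ge\bar r_k$ and $|z_2|\ge\bar s_l$. If an affine function on $[0,1]$ has absolute value at least $1$ at an endpoint, then the set where its absolute value is below $1/8$ has length at most $2/7$. Two such sets cannot cover $[0,1]$. Hence some $x\in[y,z]$ satisfies
$$|x_1|\ge\bar r_k/8\ge\bar r_{k-1},\qquad|x_2|\ge\bar s_l/8\ge\bar s_{l-1}.$$
By the definition of the defect, $D(x,F_0)\ge c-\zeta-\delta(D)$.

In the list of scales belonging to $F_{-h}$, the scale $\bar r_{k-1}$ has index $k+1$. Therefore
$$D(x,F_{-h})\le A_{k+1}+\zeta\le c-g+\zeta.$$
Likewise $D(x,F_h)\le B_{l+1}+\zeta\le c-g+\zeta$. Since $g-2\zeta\ge(b-a)h/30$, the theorem follows. □

*Proof of Theorem 2.2(i).* Suppose that $n^{1/2}\delta(D^{(n)})\le M$ along a subsequence, and restrict attention to it.

First, $D^{(n)}$ is stable for large $n$. Otherwise there would be, infinitely often, a point and two distributions at total variation distance at most $n^{-2}$ whose depths differ by at least $(b-a)/2$. The two laws of the estimator would be within $1/n$ in total variation. Yet each would concentrate within $O(n^{-1/2})$ of its own depth, which is impossible.

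Put $t_0:=30(M+1)/(b-a)$, and apply Theorem 2.1 with $h=t_0n^{-1/2}$. We obtain points $x_n$ and standard families $\{F_{n,t}\}$ such that
$$m_n(t):=n^{1/2}\big[D^{(n)}(x_n,F_{n,t/\sqrt n})-D^{(n)}(x_n,F_{n,0})\big]$$
satisfies
$$m_n(0)=0,\qquad m_n(t_0)\le-1,\qquad m_n(-t_0)\le-1. \tag{7}$$

Through the kernel of the standard family,
$$Z_n:=n^{1/2}[\hat D_n(x_n)-D^{(n)}(x_n,F_{n,0})]$$
is a randomized statistic in the model of Proposition 5.2. It is tight under $P_{n,0}$, so we may pass to the subsequence given there.

By hypothesis, the law of $Z_n$ under $P_{n,t}$ is within $o(1)$ of $N(m_n(t),\sigma_n^2(t))$ for some $\sigma_n(t)\le\bar\sigma$. These normal laws therefore converge for every $t$. Hence $m_n(t)\to m(t)$ and $\sigma_n(t)\to\sigma(t)\le\bar\sigma$, and the limit law in Proposition 5.2 is $N(m(t),\sigma^2(t))$. Its moment generating function yields
$$\log\mathrm Ee^{\lambda Z+t\Delta}=\lambda m(t)+\tfrac12\lambda^2\sigma^2(t)+\tfrac12It^2,\qquad\lambda,t\in\mathbb R.$$

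By Hölder's inequality, the left side is convex in $t$. Dividing by $\lambda^2$ and letting $\lambda\to\infty$ shows that $\sigma^2$ is convex on $\mathbb R$. Being bounded, it is constant. Thus $\lambda m(t)+It^2/2$ is convex for every $\lambda$. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ shows that $m$ is affine. This contradicts (7). □

*Remark 5.1.* Every distribution constructed in the proof of Theorem 2.1, including the translates in Step 1, has support containing $[-1,1]^d$. Theorems 2.1 and 2.2(i) therefore remain true if $\mathcal P$ is replaced, in all definitions, by this subclass.

*Proof of Theorem 2.2(ii).* Consider a $U$-statistic $U_n$ with symmetric kernel $k$ of order $m\le n$. Let $v_j$ be the variance of the $j$th Hoeffding component $k_j$. Then
$$\mathrm{Var}\,k=\sum_{j\ge1}\binom mjv_j,$$
and the $j$th term of $U_n$ has variance $\binom mj^2\binom nj^{-1}v_j$. For $j\ge2$ we have $\binom mj/\binom nj\le(m/n)^2$. It follows that
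$$n^{1/2}(U_n-\mathrm Ek)=n^{-1/2}\sum_{i=1}^nmk_1(X_i)+Y_n,\qquad\mathrm EY_n^2\le\frac{m^2}{n}\,\mathrm{Var}\,k. \tag{8}$$

Take $m:=\lceil\max(4C_d^2\epsilon_n^{-2},n^{1/2})\rceil$, so that $m\to\infty$ and $m/n\to0$. Define $D^{(n)}(x,F):=\mathrm E\,T(x,\hat F_m)$. This depth is affine invariant and vanishes outside the convex hull of the support. Also,
$$|D^{(n)}-T|\le C_dm^{-1/2}\le\epsilon_n/2.$$
Hence $\delta(D^{(n)})\le\epsilon_n$, and (C) holds as stated for large $n$.

Estimate $D^{(n)}$ by the $U$-statistic with kernel $T(x,\hat F_m)$. Changing one argument changes this kernel by at most $1/m$. Thus $|mk_1|\le1$, and $\mathrm{Var}\,k\le1/m$ by the Efron–Stein inequality. In (8) we obtain $\mathrm EY_n^2\le m/n\to0$. Lindeberg's theorem, applied along an arbitrary sequence $(x_n,F_n)$, completes the proof with $\bar\sigma=1$. □

*Proof of Corollaries 2.3 and 2.4.* The first assertion of Corollary 2.3 is Theorem 2.2(i) with $D^{(n)}=D$. For the second, choose an $n$ at which the Lévy distance is below $1/4$ for all $x$ and $F$. The normalized error is at most $n^{1/2}$, so every $N(0,\sigma^2(x,F))$ gives mass at least $3/4$ to $(-\infty,n^{1/2}+1/4]$. Hence $\sigma$ is bounded, and the first assertion applies.

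For Corollary 2.4, symmetrize the kernel. With $m$ fixed, (8) shows that the $U$-statistic is uniformly asymptotically normal, so Corollary 2.3 applies. □

*Proof of Theorem 2.5.* The set in question is contained in the union over $k\ge1$ of the sets
$$\mathcal E_k:=\{F\in\mathcal A:\rho_n(F,k)\le kr_n\text{ for all }n\}.$$
For fixed $n$ and $x$, the law of the normalized error is weakly continuous in $F$. Hence $\mathcal E_k$ is closed.

Suppose that $\mathcal E_k$ has an interior point. Then there are a compactly supported $F_*\in\mathcal A$ and an $\epsilon\in(0,1)$ such that
$$G^*:=(1-\epsilon)F_*+\epsilon G\in\mathcal E_k\qquad\text{for all }G\in\mathcal A.$$
The hypotheses are unaffected by a change of scale, so we may assume that $F_*$ is carried by $[-1,1]^d$.

For $G$ in the subclass of Remark 5.1, put $D^*(x,G):=D(x,G^*)$. This depth has convex contours and vanishes outside the support of $G$. At the centre $\theta$ of $G$ we have $T(\theta,G^*)\ge\epsilon/2$. Thus $D^*$ satisfies (C) with $a=0$, $K=1$ and some $b>0$.

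A sample from $G$ can be randomized into a sample from $G^*$ by replacing each observation, with probability $1-\epsilon$, by a draw from $F_*$. This gives uniformly asymptotically normal estimators of $D^*$, contrary to Theorem 2.2(i). □

### 5.3. Proofs of the results on the soft depth

*Proof of Theorem 2.6(ii).* Let $G$ be a distribution. Put $\nu:=G-F$, $\nu(u,s):=\nu\{u'y\ge s\}$ and $e:=\|\nu\|_{\mathcal H}$. We assume $e$ small, so that $G$ is $\eta$-diffuse. A subscript $G$ marks the quantities in (1) computed under $G$. Constants may depend on $F$, $\eta$ and the $\chi_j$.

*Step 1: the derivative.* For small $e$, the integrands defining $R_j$ and $R_{j,G}$ vanish outside a fixed bounded range of $s$. Taylor's formula gives, uniformly on $U$,
$$R_{j,G}(u)=R_j(u)+\int\chi_j'(p(u,s))\nu(u,s)\,\mathrm ds+O(e^2).$$
By Lemma 4.1 it follows that
$$w_G(u)=w(u)\{1+\dot w\nu(u)+O(e^2)\}. \tag{9}$$
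Here $\dot w\nu(u)$ is the integral of $\nu(\cdot,\cdot)$ against a signed measure whose total variation is bounded uniformly in $u$.

For a point $x$, put $\alpha:=T_\eta(x,F)$ and $q(u,s):=(\alpha-p(u,s))_+$, and write
$$\langle f\rangle:=\int_Uw(u)\int_{-\infty}^{u'x}f(u,s)\,\mathrm ds\,\mathrm du.$$
Then $\langle q\rangle\ge\langle q^2\rangle=\tau$. Define
$$\dot T\nu(x):=\frac{\langle q\nu\rangle-\frac12\langle q^2\,\dot w\nu\rangle}{\langle q\rangle}. \tag{10}$$
Since $q\le\alpha$, and $q$ vanishes on half-spaces of probability above $\alpha$,
$$|\dot T\nu(x)|\le\sup_{FH\le\alpha}|\nu H|+C\alpha e. \tag{11}$$
Formula (10) defines a bounded linear operator from the bounded Borel functions on $U\times\mathbb R$ into $\ell^\infty(\mathbb R^d)$. Because $\alpha$ is continuous in $x$, the linear functional $\nu\mapsto\dot T\nu(x)$ is continuous in $x$ in operator norm.

*Step 2: a Lipschitz bound.* Put $\alpha_G:=T_\eta(x,G)$. For $0<\beta\le1$, let $e_\beta:=\sup_{FH\le2\beta}|\nu H|$. We claim that, for small $e\le\beta$,
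$$|\alpha_G-\alpha|\le e_\beta+C\beta e\qquad\text{whenever }\alpha\le\beta. \tag{12}$$

By (9), $\lambda^{-1}\le w_G/w\le\lambda$ for some $\lambda=1+Ce\le2$. For every half-space $H$,
$$(\lambda\alpha+e_\beta-GH)_+\ge(\lambda\alpha-FH)_+,\qquad(\alpha/\lambda-e_\beta-GH)_+\le(\alpha/\lambda-FH)_+.$$
Indeed, both inequalities follow from the definition of $e_\beta$ if $FH\le2\beta$, and their smaller sides vanish otherwise. As $V(x,\cdot)$ is convex and vanishes at $0$, we obtain
$$V_G(x,\lambda\alpha+e_\beta)\ge\lambda^{-1}V(x,\lambda\alpha)\ge\tau,\qquad V_G(x,\alpha/\lambda-e_\beta)\le\lambda V(x,\alpha/\lambda)\le\tau.$$
Thus $\alpha/\lambda-e_\beta\le\alpha_G\le\lambda\alpha+e_\beta$, which proves (12). Taking $\beta=1$ gives $|\alpha_G-\alpha|\le Ce$ for all $x$.

*Step 3: linearization.* Suppose that $\alpha\ge\beta$. Then $x$ lies in a compact set. Since $\alpha$ and $\alpha_G$ are at most $0.925$, the integrals defining $V(x,\alpha)$ and $V_G(x,\alpha_G)$ extend over a fixed bounded range of $s$. Use (9) and the inequality $|(y+z)_+^2-y_+^2-2y_+z|\le z^2$ to get
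$$0=V_G(x,\alpha_G)-V(x,\alpha)=2\langle q(\alpha_G-\alpha-\nu)\rangle+\langle q^2\,\dot w\nu\rangle+O_\beta(e^2).$$
Division by $2\langle q\rangle\ge2\tau$ gives $\alpha_G-\alpha=\dot T\nu(x)+O_\beta(e^2)$. For $\alpha\le\beta$ we use (11) and (12) instead. Altogether,
$$\sup_x|T_\eta(x,G)-T_\eta(x,F)-\dot T\nu(x)|\le2e_\beta+C\beta e+C_\beta e^2.$$

Take $G=\hat F_n$ and multiply by $n^{1/2}$. Let $n\to\infty$ and then $\beta\downarrow0$. By (6), $\|L_n-\dot T\nu_n\|_\infty=o_P(1)$. The continuous mapping theorem gives $L_n\rightsquigarrow\dot T\nu_F$, which is a tight centred Gaussian process with continuous paths. By Fubini's theorem, we may take $\varphi(x,y):=\dot T(\delta_y-F)(x)$, where $\delta_y$ is the unit mass at $y$. □

*Proof of Theorem 3.1.* The argument is the usual one (Dümbgen 1992; Massé 2004). With probability tending to one, the integrands below vanish outside the compact set $\{T_\eta(\cdot,F)\ge\alpha_0/2\}$. The function
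$$k(x,y):=(x-L(F))W'(T_\eta(x,F))\varphi(x,y)$$
is bounded. By Theorem 2.6 and the uniform continuity of $W'$,
$$\begin{aligned}n^{1/2}\int(x-L(F))W(T_\eta(x,\hat F_n))\,\hat F_n(\mathrm dx)={}&\int(x-L(F))W(T_\eta(x,F))\,\nu_n(\mathrm dx)\\&+\iint k(x,y)\,\nu_n(\mathrm dy)\,\hat F_n(\mathrm dx)+o_P(1).\end{aligned}$$
Replacing $\hat F_n$ by $F$ in the double integral causes an error $n^{-1/2}\iint k\,\mathrm d\nu_n\,\mathrm d\nu_n$. This is $O_P(n^{-1/2})$, because $\iint k\,\mathrm d\nu_n\,\mathrm d\nu_n$ is a normalized degenerate $V$-statistic with bounded kernel. Finally, $c(\hat F_n)\to c(F)$ in probability, and the central limit theorem applies. □

*Proof of Theorem 3.2.* Maximizers exist by Proposition 4.3. If $\alpha^*$ is the maximal soft depth, then $V(\cdot,\alpha^*)\ge\tau$, with equality exactly at the maximizers. Write $H[x,u]:=\{y:u'y\ge u'x\}$ and
$$\Psi_G(x,\alpha):=\int_Uw_G(u)(\alpha-GH[x,u])_+^2\,u\,\mathrm du.$$
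Then $\Psi_F(\cdot,\alpha^*)$ is the gradient of the convex function $V(\cdot,\alpha^*)$. At a maximizer $\mu$ this gradient vanishes, and the Hessian is
$$M:=2\int_Uw(u)q(u)f_u(u'\mu)\,uu'\,\mathrm du,\qquad q(u):=(\alpha^*-FH[\mu,u])_+.$$
Since $\alpha^*>T(\mu,F)$, the function $q$ is positive on a non-empty open set. Hence $M$ is positive definite and $\mu$ is unique. Uniform convergence of the depth then gives $\mu_n\to\mu$ in probability.

Let $\alpha_n^*$ be the maximal empirical soft depth. From $L_n(\mu)\le n^{1/2}(\alpha_n^*-\alpha^*)\le L_n(\mu_n)$ and the norm continuity of (10),
$$n^{1/2}(\alpha_n^*-\alpha^*)=\dot T\nu_n(\mu)+o_P(1).$$

With probability tending to one, $\mu_n$ minimizes $V_{\hat F_n}(\cdot,\alpha_n^*)$. Almost surely, every hyperplane has empirical mass at most $d/n$. The one-sided derivative of this function at $\mu_n$ in a unit direction $v$ therefore differs from $v'\Psi_{\hat F_n}(\mu_n,\alpha_n^*)$ by $O_P(1/n)$, uniformly in $v$. These derivatives are non-negative, so $\Psi_{\hat F_n}(\mu_n,\alpha_n^*)=O_P(1/n)$.

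Asymptotic equicontinuity gives $\sup_u|\nu_nH[\mu_n,u]-\nu_nH[\mu,u]|=o_P(1)$. Expanding the square and using (9), we conclude that
$$Mn^{1/2}(\mu_n-\mu)=-\int_Uw\big\{2q\big(\dot T\nu_n(\mu)-\nu_nH[\mu,u]\big)+q^2\,\dot w\nu_n\big\}\,u\,\mathrm du+o_P\big(1+n^{1/2}|\mu_n-\mu|\big).$$
The integral is a bounded linear function of $\nu_n$, and $M$ is invertible. Hence $n^{1/2}(\mu_n-\mu)$ is tight and has a centred normal limit. □

## References

Alon, N., Livni, R., Malliaris, M. and Moran, S. (2019) Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, pp. 852–860.

Arcones, M.A. and Giné, E. (1993) Limit theorems for U-processes. *Ann. Probab.*, **21**, 1494–1542.

Arcones, M.A., Cui, H. and Zuo, Y. (2006) Empirical depth processes. *Test*, **15**, 151–177.

Bai, Z.-D. and He, X. (1999) Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.*, **27**, 1616–1637.

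Bühlmann, P. and Yu, B. (2002) Analyzing bagging. *Ann. Statist.*, **30**, 927–961.

Bukh, B., Matoušek, J. and Nivasch, G. (2011) Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.*, **182**, 199–228.

Chen, B., Ting, K.M., Washio, T. and Haffari, G. (2015) Half-space mass: a maximally robust and efficient data depth method. *Mach. Learn.*, **100**, 677–699.

Dümbgen, L. (1992) Limit theorems for the simplicial depth. *Statist. Probab. Lett.*, **14**, 119–128.

Föllmer, H. and Schied, A. (2002) Convex measures of risk and trading constraints. *Finance Stoch.*, **6**, 429–447.

Gijbels, I. and Nagy, S. (2016) On smoothness of Tukey depth contours. *Statistics*, **50**, 1075–1085.

Hirano, K. and Porter, J.R. (2012) Impossibility results for nondifferentiable functionals. *Econometrica*, **80**, 1769–1790.

Liu, R.Y. (1990) On a notion of data depth based on random simplices. *Ann. Statist.*, **18**, 405–414.

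Massé, J.-C. (2004) Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli*, **10**, 397–419.

Molchanov, I. and Nagy, S. (2026) Depth based on translates of a convex body: geometry, floating bodies, and empirical theory. arXiv:2610.26108.

Nagy, S. (2017) Monotonicity properties of spatial depth. *Statist. Probab. Lett.*, **129**, 373–378.

Ramsey, F.P. (1930) On a problem of formal logic. *Proc. London Math. Soc.* (2), **30**, 264–286.

Schnider, P. (2021) Enclosing depth and other depth measures. arXiv:2103.08421.

Tukey, J.W. (1975) Mathematics and the picturing of data. In *Proceedings of the 1974 International Congress of Mathematicians*, Vol. 2, pp. 523–531.

van der Vaart, A.W. (1991) On differentiable functionals. *Ann. Statist.*, **19**, 178–204.

van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

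van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer-Verlag.

Zuo, Y. and Serfling, R. (2000) General notions of statistical depth function. *Ann. Statist.*, **28**, 461–482.
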